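# Market impact and real histories in the minority game: An infinitesimal reward removes the long-run volatility per agent in the symmetric phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minority game in which an odd number $N$ of agents react to the real history of the market and give an extra reward $\eta>0$ to the strategy they play. Payoffs are linear, the learning rate is finite and common to all agents, and time goes to infinity before $N$ does. For every $\eta>0$ and every memory length $o(N)$, we prove that almost all agents play almost pure strategies at almost all times. In the whole symmetric phase this implies $\sigma^2/N\le\eta+o(1)$ for the volatility $\sigma^2$. Hence $\sigma^2/N$ vanishes when $\eta\to0^+$ after $N\to\infty$. With random histories no learning rule can achieve this. We also treat the El Farol problem with an arbitrary finite pool of predictors scored by payoff. There a reward of order $1/N$ brings the long-run fluctuations within a constant of those of the best fractional assignment of predictors.

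## 1 Introduction

The customers of Arthur's El Farol bar [1] decide whether to go out by looking at past attendances. The information they use is therefore their own product. The same is true in the minority game (MG) [2], where $N$ agents try to choose the less crowded of two actions on the basis of the last $M$ outcomes.

Most of the theory of the MG removes this feedback. Following Cavagna [3], it replaces the real history by one of $P=2^M$ states drawn at random. In that setting Marsili, Challet and Zecchina [4] found that efficiency is governed by whether agents account for their market impact, which they modelled by an extra reward $\eta$ for the strategy in use. They identified a Lyapunov function of a continuum time dynamics and studied its minima with the replica method. When $\alpha=P/N$ is below a critical value $\alpha_c$, that is in the *symmetric phase*, they found that the volatility $\sigma^2$ jumps down as soon as $\eta>0$. The case $\eta>0$ was pursued in refs. [5,6], again with random histories.

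Real histories have mainly been studied at $\eta=0$. There they give quantitative corrections above $\alpha_c$ [7,8], and simulations also show corrections well below it [9]. For $\eta>0$, ref. [4] suggested something more drastic. Agents who play pure strategies drive the history into a periodic orbit, on which coordination is much easier. The authors reported this for agents with full information, which corresponds to $\eta=1$, and they expected it beyond a threshold $\eta_{\rm EB}(\alpha)$. The effect of market impact under endogenous information was later listed as an open problem for a related model [10]. We know of no proof in either setting. The obstacle is that the frequencies of the histories respond to the agents' behavior, so the Lyapunov function is lost.

In this paper we work directly with the discrete time stochastic game. Payoffs are linear, except where stated, and agents share a finite learning rate. We obtain the following results.

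1. With real histories, every $\eta>0$ makes almost all agents stop randomizing at almost all times. This holds for every $\alpha$, and indeed whenever $M=o(N)$ (Theorem 1). For this property there is no positive threshold in $\eta$.
2. In the whole symmetric phase, $\sigma^2/N\le\eta+o(1)$ (Theorem 2).
3. With random histories, $\sigma^2/N$ stays above an explicit positive constant whatever the agents do (Proposition 3). With many strategies per agent this constant can be close to the coin tossing value $1$, at parameters where item 2 applies.
4. In the symmetric phase and for small $\eta$, the real history stays most of the time in a small fraction of the states, determined by the strategies in use (section 6.3).
5. In the El Farol problem with a finite pool of predictors, scored by linear or sign payoffs, a reward of order $1/N$ makes the crowd as efficient as the best fractional assignment of predictors, up to a constant (Theorem 8). For the MG at fixed $M$, started from zero scores, $\sigma^2$ falls from order $N^2$ to order $1$ (Corollary 9).

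In these results time goes to infinity at fixed $N$. The proof of items 1 and 2 uses events whose probability is exponentially small in $N$ or smaller, so it says nothing about times proportional to $N$. We return to this point in section 8.

The idea that a periodic history helps coordination comes from ref. [4]. That exponential learning can stay forever at a strict equilibrium with positive probability, and that repeated opportunities make this decisive, is used in ref. [11] for games without histories. Selection of pure equilibria in congestion games is studied in ref. [12]. Our bounds on $\sigma^2$ start from the standard regret calculation [13], summed over agents as in price of anarchy arguments [14]. The main new step is to show that *any* finite fraction of undecided agents is either split up by the reward or able to steer the history into a periodic trap, whatever the other agents have settled on.

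## 2 The repeated game

### 2.1 Actions and strategies

The number $N$ of agents is odd. Each agent $i$ holds $S\ge2$ strategies. Strategy $s$ prescribes the action $a^\mu_{s,i}=\pm1$ in state $\mu\in\{\pm1\}^M$, and there are $P=2^M$ states. The $a^\mu_{s,i}$ are independent fair signs, drawn once before the game starts. We call $a_i=(a^\mu_{s,i})_{s,\mu}$ the *table* of agent $i$.

For a profile $\mathbf s=(s_1,\dots,s_N)$ of pure strategies, and a profile $\pi=(\vec\pi_1,\dots,\vec\pi_N)$ of mixed ones, put
$$A^\mu(\mathbf s)=\sum_i a^\mu_{s_i,i},\qquad \langle A^\mu\rangle_\pi=\sum_{i,s}\pi_{s,i}\,a^\mu_{s,i}.$$
Note that $A^\mu(\mathbf s)$ is odd. In round $t=0,1,\dots$ the state is $\mu(t)$, agents choose $\mathbf s(t)$, and the aggregate is $A(t)=A^{\mu(t)}(\mathbf s(t))$.

### 2.2 Endogenous and exogenous information

With *real histories*, $\mu(t+1)$ is obtained from $\mu(t)$ by deleting its first letter and appending ${\rm sign}\,A(t)$. The state then moves on the De Bruijn graph, in which each vertex has two outgoing and two incoming edges.

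With *random histories*, $\mu(t)$ is uniform and independent of the past and of $\mathbf s(t)$. Histories are real unless we say otherwise.

### 2.3 Exponential learning

We use the learning rule of ref. [4], with a common rate $0<\Gamma<\infty$. Given the past, agents choose independently with probabilities
$$\pi_{s,i}(t)=\frac{e^{\Gamma U_{s,i}(t)}}{\sum_{s'}e^{\Gamma U_{s',i}(t)}},\tag{1}$$
and the scores evolve as
$$U_{s,i}(t+1)=U_{s,i}(t)+\frac1P\Big[-a^{\mu(t)}_{s,i}A(t)+\eta\,\delta_{s,s_i(t)}\Big].\tag{2}$$
We write $E_t$ for the expectation given everything that precedes the choices of round $t$, including $\mu(t)$.

## 3 Characterization of collective behavior

The volatility over $L$ rounds and the instantaneous self overlap are
$$\sigma_L^2=\frac1L\sum_{t<L}A(t)^2,\qquad G(t)=\frac1N\sum_i|\vec\pi_i(t)|^2 .$$
Thus $G(t)$ is close to $1$ when almost all agents are almost sure of their choice. We also need the least predictability which mixed strategies can achieve on the states that actually occurred,
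$$H_L=\min_\pi\frac1L\sum_{t<L}\langle A^{\mu(t)}\rangle_\pi^2 .$$

The symmetric phase is the range $\alpha<\alpha_c(S)$, where
$$\alpha_c(S)=\sup_{\vec\pi(\cdot)}\frac{\big(E[\vec z\cdot\vec\pi(\vec z)]\big)^2}{E|\vec\pi(\vec z)|^2}.\tag{3}$$
Here $\vec z$ is a standard Gaussian vector in $\mathbb R^S$, and the supremum is over measurable maps into the simplex. This is the critical point of ref. [4] in variational form, with $\alpha_c(2)=0.3374\ldots$ (see the appendix).

A statement holds *for typical tables* if it holds with probability tending to one, over the draw of the tables, as $N\to\infty$. "Almost surely" refers to the play, with the tables fixed. The upper density of a set of rounds is the limsup of its frequency among the first $L$.

**Theorem 1.** *Fix $S\ge2$ and $\eta,\epsilon>0$, and let $M=o(N)$. For typical tables the following holds for every $\Gamma\in(0,\infty)$ and every initial condition. Almost surely, the rounds with $G(t)<1-\epsilon$ have density zero.*

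**Theorem 2.** *Fix $S\ge2$ and $\Gamma,\eta,\epsilon\in(0,\infty)$, and let $P/N\to\alpha\in(0,\infty)$. For typical tables and every initial condition, almost surely*
$$\limsup_{L\to\infty}\Big[\sigma_L-(1+\epsilon)\sqrt{H_L}\Big]\le\sqrt{(\eta+\epsilon)N}.\tag{4}$$
*If moreover $\alpha<\alpha_c(S)$, then almost surely*
$$\limsup_{L\to\infty}\frac{\sigma_L^2}{N}\le\eta+\epsilon.\tag{5}$$

By a diagonal argument, the long-run volatility in the symmetric phase is $o(N)$ if $\eta$ tends to zero slowly enough with $N$. This should be compared with the following bound.

**Proposition 3.** *Fix $S\ge2$ and let $P/N\to\alpha\in(0,\infty)$. Let $v_*\in(0,1)$ solve*
$$v_*-1-\ln v_*=\frac{2\ln S}{\alpha},$$
*and fix $0<v<v_*$. With random histories, for typical tables, every rule for choosing strategies gives $\liminf_L\sigma_L^2\ge vN$ almost surely.*

The appendix shows that $\alpha_c(S)\ge0.3\lfloor S/2\rfloor$. For large $S$ the point $\alpha=S/10$ therefore lies in the symmetric phase, while $v_*\to1$ there. The origin of information can thus account for almost the whole range between $\sigma^2/N=1$ and $\sigma^2/N=0$.

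## 4 The dynamics in the long run

In this section $N$ is fixed and constants may depend on it. We use only the following features of Eq. (2). The action $a_{s,i}(t)=\pm1$ prescribed by each strategy is determined before the choices of round $t$, and it is multiplied by a bounded quantity common to all agents. The results will therefore also apply in section 7. Let $B$ bound the change of any score difference in one round.

### 4.1 Restricted games

The *gap* of strategy $s$ of agent $i$ is $\max_{s'}U_{s',i}-U_{s,i}$. An agent is *$r$-undecided* if at least two of her strategies have gap at most $r$.

A *face* is a family $\mathcal B=(\mathcal B_1,\dots,\mathcal B_N)$ of nonempty subsets of $\{1,\dots,S\}$. Its *size* is the number of agents with $|\mathcal B_i|\ge2$. In the *$\mathcal B$-game*, agent $i$ applies Eq. (1) to the strategies in $\mathcal B_i$ only. The *spread* is
$$\max_i\ \max_{s,s'\in\mathcal B_i}|U_{s,i}-U_{s',i}|.$$
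Let $n_L(r)$ be the number of rounds, among the first $L$ of the $\mathcal B$-game, in which the spread is at most $r$. We call $\mathcal B$ *repelling* if, for every $r$, we have $E\,n_L(r)=o(L)$ uniformly over starting states.

**Lemma 4.** *Suppose that every face of size at least $k$ is repelling. Then for every $r_0>0$, almost surely, the rounds of the full game with at least $k$ agents $r_0$-undecided have density zero.*

*Proof.* Fix $\theta>0$. Say that a round has *shape* $(\mathcal B,r,R)$ if, for each $i$, the strategies in $\mathcal B_i$ have gap at most $r$ and the others have gap greater than $R$. In such a round the spread is at most $r$.

Given $r$, choose $L$ so that $E\,n_L(r)\le\theta L$ for every face of size at least $k$ and every starting state. Then choose $R=R(r)>r$ with $LNSe^{-\Gamma(R-BL)}\le\theta$.

Consider the $L$ rounds which start at a round of shape $(\mathcal B,r,R)$, where $\mathcal B$ has size at least $k$. During them each strategy outside $\mathcal B$ has gap at least $R-BL$. Conditioned on all agents choosing inside $\mathcal B$, a round of the full game is a round of the $\mathcal B$-game. The two games can therefore be coupled so that they agree for these $L$ rounds, except with probability at most $\theta$.

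Now cut time into blocks of length $L$, and apply the coupling from the first round of this shape in each block. Given the past, the expected number of such rounds in a block is at most $2\theta L$. By the strong law for bounded martingale differences, their upper density is at most $2\theta$.

Put $r_{j+1}=R(r_j)$ for $0\le j\le NS$. There are only $NS$ gaps, so in every round one of the $NS+1$ intervals $(r_j,r_{j+1}]$ contains none of them. That round has shape $(\mathcal B,r_j,r_{j+1})$ for some face $\mathcal B$. If at least $k$ agents are $r_0$-undecided, this face has size at least $k$. Such rounds thus have upper density at most $2\theta(NS+1)2^{NS}$. Let $\theta\to0$. ∎

### 4.2 Agents with the same strategies

The market gives the same score increments to two agents who hold the same strategies. Only the reward tells them apart, and it pushes them away from each other.

**Lemma 5.** *Suppose that in the $\mathcal B$-game two agents $i\ne j$ have $\mathcal B_i=\mathcal B_j$ and $|\mathcal B_i|\ge2$. Suppose also that $a_{s,i}(t)=a_{s,j}(t)$ for all $s\in\mathcal B_i$ and all $t$. If $\eta>0$, then $E\,n_L(r)\le C\sqrt L$, with $C$ independent of the starting state.*

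*Proof.* All vectors are indexed by $\mathcal B_i$. Let $D$ be the orthogonal projection of $\vec U_i-\vec U_j$ onto the vectors with zero sum. By Eq. (2), its increment is $(\eta/P)(e_{s_i}-e_{s_j})$, where the $e_s$ are the coordinate vectors. Hence
$$D\cdot E_t\Delta D=\frac\eta P\,(\vec U_i-\vec U_j)\cdot(\vec\pi_i-\vec\pi_j)\ge0,$$
because Eq. (1) is the gradient of a convex function.

Let $\phi(D)=\sqrt{1+|D|^2}$. This function is strictly convex and Lipschitz, with gradient $D/\phi(D)$. Therefore
$$E_t\Delta\phi\ \ge\ E_t\big[\phi(D+\Delta D)-\phi(D)-\nabla\phi(D)\cdot\Delta D\big]\ \ge\ 0 .$$
When the spread is at most $r$, we have $|D|\le2r\sqrt S$, and the probability that $s_i\ne s_j$ is bounded below. By strict convexity, $E_t\Delta\phi\ge c>0$ in those rounds.

Let $X_t$ be the martingale part of $\phi(D(t))$, with $X_0=0$. If $n_L(r)\ge1$, evaluate $\phi$ in the last round before $L$ with spread at most $r$. This gives
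$$c\,(n_L(r)-1)\le\sqrt{1+4r^2S}+\max_{t<L}|X_t| .$$
The increments of $X$ are bounded, so Doob's inequality gives the claim. ∎

## 5 Endogenous information: agents stop randomizing

We now show that, for typical tables, every face of size at least $\epsilon N$ is repelling.

### 5.1 What is needed from the disorder

We may assume $\epsilon<1$. Put $\delta=2^{-S}\epsilon$ and $b=16S^2/\delta^2$. Let $\ell$ be the largest integer with $\ell\le b\log_2(4\ell)$. Choose a prime $T$ so large that
$$\frac{2^T-2}{T}>\ell+\frac{6000\,S^2T}{\delta^2},\qquad 4Se^{-\eta^2T/8}\le\frac{\delta}{100\,T},\tag{6}$$
and put $n=2^T$. Then $n>\ell>b$. None of these constants depends on $N$ or $M$.

Let $\mathcal E$ be the following event. For every set $W$ of at most $n$ states, each of the $2^{S|W|}$ possible restrictions of a table to $W$ is held by at most $2N\,2^{-S|W|}$ agents. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $nP^n2^{Sn}\exp(-2N4^{-Sn})$. This tends to zero when $M=o(N)$. From now on we assume that $\mathcal E$ holds and that $N$ is large.

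Let $f_1,f_2,\dots$ be functions of a table, bounded by $1$ in absolute value, with mean zero for a uniformly random table. Suppose that they depend on disjoint sets of states, whose union has at most $n$ elements. Then for every set $I$ of agents,
$$\sum_l\Big(\frac1N\sum_{i\in I}f_l(a_i)\Big)^2\le2.\tag{7}$$
To see this, call the quantity in brackets $c_l$. By the Cauchy–Schwarz inequality, the event $\mathcal E$, and the orthogonality of the $f_l$ for a uniform table,
$$\sum_lc_l^2=\frac1N\sum_{i\in I}\sum_lc_lf_l(a_i)\le\Big[\frac1N\sum_{i=1}^N\Big(\sum_lc_lf_l(a_i)\Big)^2\Big]^{1/2}\le\Big(2\sum_lc_l^2\Big)^{1/2}.$$

Given a profile $\mathbf s$, apply Eq. (7) to the functions $a^\mu_s$ and the set $I=\{i:s_i=s\}$, for each $s$. The triangle inequality then gives
$$\sum_{\mu\in W}A^\mu(\mathbf s)^2\le2S^2N^2\qquad\text{whenever }|W|\le n.\tag{8}$$

Fix a face $\mathcal B$ of size at least $\epsilon N$. There is a set $J$ of at least $\delta N$ agents who have the same $\mathcal B_i$, with at least two elements. We label two of these elements $1$ and $2$. Fix two profiles $\mathbf s^1,\mathbf s^2$ in the face which agree outside $J$, such that all of $J$ plays $1$ in the first and $2$ in the second. Put
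$$\xi_i^\mu=\tfrac12\big(a^\mu_{2,i}-a^\mu_{1,i}\big)\in\{0,\pm1\}.$$

### 5.2 Steering the history

An edge leaving $\mu$ is *allowed* if its appended letter equals ${\rm sign}\,A^\mu(\mathbf s)$ for some profile $\mathbf s$ in the face. Let $V(\mu)$ consist of $\mu$ and the states which can be reached from it along allowed edges. We call $\mu$ *confined* if $|V(\mu)|\le n$, and *open* otherwise.

**Lemma 6.** *If $\mu$ is open, then $V(\mu)$ contains all but at most $\ell$ states.*

*Proof.* We first bound the number of forbidden edges. Let the agents of $J$ choose between $1$ and $2$, with the others as in $\mathbf s^1$. The extreme values of $A^\nu$ are then
$$\tfrac12\big[A^\nu(\mathbf s^1)+A^\nu(\mathbf s^2)\big]\pm\tfrac12\Big[|J|-\sum_{i\in J}a^\nu_{1,i}a^\nu_{2,i}\Big].$$
If one of the two edges leaving $\nu$ is forbidden, these values have the same sign. Hence
$$|A^\nu(\mathbf s^1)|+|A^\nu(\mathbf s^2)|+\Big|\sum_{i\in J}a^\nu_{1,i}a^\nu_{2,i}\Big|\ge\delta N .$$
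For a set $W$ of at most $n$ such states, Eqs. (7) and (8) give $\delta\sqrt{|W|}\le2\sqrt2S+\sqrt2\le4S$. Thus $|W|\le b$. Since $n>b$, there are at most $b$ such states in all, and so at most $b$ forbidden edges.

It follows that at most $b$ edges of the De Bruijn graph leave $V(\mu)$. In-degrees and out-degrees are equal, so the same number of edges leave the complement. Assume that the complement is not empty, and let $Y$ be the smaller of the two sets. Put $k=\lceil\log_2(2|Y|)\rceil$, so that $k\le M$.

Start from a uniform point of $Y$ and append $k$ fair signs, one at a time. Given the start, the final state is uniform on $2^k$ distinct states. It therefore lies outside $Y$ with probability at least $1/2$.

On the other hand, the walk is doubly stochastic, so no state ever has probability greater than $1/|Y|$. Each step thus leaves $Y$ with probability at most $b/(2|Y|)$. Comparing the two estimates gives
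$$|Y|\le bk\le b\log_2(4|Y|),$$
so $|Y|\le\ell$. Since $|V(\mu)|>n>\ell$, the set $Y$ is the complement of $V(\mu)$. ∎

### 5.3 Periodic traps

For a cycle $C$ of the De Bruijn graph and $\nu\in C$, let $w^\nu$ be the letter appended by the edge of $C$ which leaves $\nu$.

**Lemma 7.** *If $\mu$ is open, there are a cycle $C\subset V(\mu)$ of length $T$ and a profile $\mathbf s^*$ in the face with the following properties.*

*(i) $A^\nu(\mathbf s^*)=w^\nu$ for all $\nu\in C$.*

*(ii) If $\mathbf s^*$ is played during one turn of $C$, then $U_{s_i^*,i}-U_{s,i}$ strictly increases, for every $i$ and every $s\in\mathcal B_i\setminus\{s_i^*\}$.*

*Proof.* We proceed in three steps.

*Choice of the cycle.* Since $P>n$, we have $M>T$. As $T$ is prime, the nonconstant sequences of period $T$ give $(2^T-2)/T$ disjoint cycles of length $T$. Their union has fewer than $n$ states.

For such a cycle $C$, let $\lambda$ be the law of $(\xi^\nu)_{\nu\in C}$ for a uniform table. Its coordinates are independent, and equal $0,+1,-1$ with probabilities $\frac12,\frac14,\frac14$. We discard three kinds of cycles.

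(a) Those not contained in $V(\mu)$. By Lemma 6 there are at most $\ell$.

(b) Those with $\sum_{\nu\in C}|A^\nu(\mathbf s^1)|>\delta N/50$. By Eq. (8) and the Cauchy–Schwarz inequality there are at most $5000S^2T/\delta^2$.

(c) Those for which some set $X\subset\{0,\pm1\}^C$ with $\lambda(X)\le3/4$ contains $\xi_i|_C$ for at least $9/10$ of the agents of $J$. For each such cycle consider the function $f_C=\mathbf 1_X(\xi|_C)-\lambda(X)$. It satisfies $N^{-1}\sum_{i\in J}f_C(a_i)\ge0.15\,\delta$. By Eq. (7) there are at most $90/\delta^2$ such cycles.

By Eq. (6) some cycle $C$ remains, and we fix it.

*Agents with a strong preference.* Put $h_{s,i}=\sum_{\nu\in C}a^\nu_{s,i}w^\nu$. Call agent $i$ *indifferent* if $|h_{s,i}|<\eta T/2$ for all $s$. By Hoeffding's inequality, $\mathcal E$ and Eq. (6), the number of agents who are not indifferent is at most
$$4Se^{-\eta^2T/8}N\le\frac{\delta N}{100\,T}.$$

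Start from $\mathbf s^1$, and move each of these agents to a strategy which minimizes $h_{s,i}$ over $\mathcal B_i$. Each move changes each $A^\nu$ by at most $2$. Since $C$ is not of kind (b), the resulting profile satisfies
$$\sum_{\nu\in C}|A^\nu-w^\nu|\le\frac{\delta N}{50}+\frac{\delta N}{50}+T\le\frac{\delta N}{20}.\tag{9}$$
Every term on the left is even.

*Tuning the aggregate.* Call an agent *available* if she belongs to $J$, is indifferent, and has not yet been moved. Suppose that at least $9/10$ of $J$ is available. Let $X$ be the set of vectors $\xi_i|_C$ of the available agents. Since $C$ is not of kind (c), we have $\lambda(X)>3/4$.

Fix $\nu\in C$, and let $e$ be either $e_\nu$ or $-e_\nu$. The pairs $\{\xi,e-\xi\}$ with $\xi^\nu=0$ are disjoint. In each pair $\lambda(e-\xi)=\lambda(\xi)/2$, so the lighter members have total mass $1/4$. The complement of $X$ has mass less than $1/4$, so it misses some pair entirely.

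There are thus two distinct available agents with $(\xi_i+\xi_j)|_C=e$. Moving both from strategy $1$ to strategy $2$ changes $(A^{\nu'})_{\nu'\in C}$ by exactly $2e$.

With a suitable $e$, this step lowers the left side of Eq. (9) by $2$, as long as that side is positive. Bringing it to zero uses at most $\delta N/20$ agents. Since $\delta N/20+\delta N/100<|J|/10$, enough agents remain available throughout. The final profile $\mathbf s^*$ satisfies (i).

By (i) and Eq. (2), one turn of $C$ increases $U_{s_i^*,i}-U_{s,i}$ by
$$\frac1P\big(\eta T-h_{s_i^*,i}+h_{s,i}\big).$$
This is positive for an indifferent agent, whichever strategy she plays. It is positive for the other agents because they minimize $h_{s,i}$. This proves (ii). ∎

### 5.4 Proof of Theorem 1

Fix $r$. Suppose that the $\mathcal B$-game is at an open state $\mu$ with spread at most $r$. Consider the following continuation. Agents first play a fixed sequence of at most $P$ profiles which takes the history to the cycle of Lemma 7. They then play $\mathbf s^*$ forever.

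By (i), the history then stays on the cycle. By (ii), after $t$ rounds of this continuation each $s_i^*$ leads the other strategies in $\mathcal B_i$ by at least $c_1t-c_2$. The constants $c_1,c_2>0$ can be chosen uniformly over the starting states under consideration.

The probability of the continuation is a product over rounds. The factor for round $t$ is bounded below by a positive number depending on $t$, since the spread is at most $r+Bt$. For large $t$ it is also at least $1-NSe^{-\Gamma(c_1t-c_2)}$. The product is therefore at least some $p>0$. Along the continuation, the spread exceeds $r$ in all rounds from some fixed $t_0$ on.

Apply this at successive rounds with an open state and spread at most $r$, spaced at least $t_0$ apart. Each attempt is the last one with conditional probability at least $p$. The expected total number of rounds with an open state and spread at most $r$ is thus at most $t_0/p$.

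Suppose next that the history reaches a confined state $\mu$. It then stays in $V(\mu)$, which has at most $n$ elements. Since $|J|\ge\delta N>2^{Sn}$, two agents of $J$ have the same table on $V(\mu)$, and Lemma 5 applies from that time on.

Altogether $E\,n_L(r)\le t_0/p+C\sqrt L$, so $\mathcal B$ is repelling.

By Lemma 4, fewer than $\epsilon N$ agents are $r_0$-undecided, outside a set of rounds of density zero. Every other agent has $1-|\vec\pi_i|^2\le2Se^{-\Gamma r_0}$. Taking $r_0$ large gives $G(t)\ge1-2\epsilon$ outside that set. Since $\epsilon$ is arbitrary, the theorem follows. ∎

The argument also shows that perfect coordination is possible at every $\alpha$. Take $\mathcal B_i=\{1,\dots,S\}$ for all $i$, and let $M\to\infty$ with $M=o(N)$. An edge leaving $\mu$ is then forbidden only if more than half of the agents have all their strategies prescribing the opposite sign at $\mu$. This has probability at most $e^{-N/8}$, so for typical tables every state is open. From any initial condition there is therefore a positive probability that eventually $|A(t)|=1$ forever, on an orbit whose period does not depend on $N$.

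## 6 Global efficiency

### 6.1 Proof of Theorem 2

For a mixed profile $\pi^*$ define
$$\Phi(t)=\sum_i\Big[\frac1\Gamma\ln\sum_se^{\Gamma U_{s,i}(t)}-\vec\pi_i^{\,*}\cdot\vec U_i(t)\Big]\ \ge0 .$$
Consider one agent in one round, and put $X_s=\Gamma(\Delta U_{s,i}-\vec\pi_i\cdot\Delta\vec U_i)$. Her term in $\Phi$ changes by
$$(\vec\pi_i-\vec\pi_i^{\,*})\cdot\Delta\vec U_i+\frac1\Gamma\ln\sum_s\pi_{s,i}e^{X_s}.$$
The $X_s$ have mean zero under $\vec\pi_i$. Since $|A(t)|\ge1$, any two of them differ by at most $d=\Gamma(2+\eta)|A(t)|/P$. Their variance is thus at most $\frac12d^2(1-|\vec\pi_i|^2)$. Moreover $|X_s|\le d_0:=\Gamma(2+\eta)N/P$. Using $e^x\le1+x+\frac12e^{d_0}x^2$ for $|x|\le d_0$, we get
$$\ln\sum_s\pi_{s,i}e^{X_s}\le\tfrac14e^{d_0}d^2\big(1-|\vec\pi_i|^2\big).$$

Let $m(t)=E_tA(t)$. Summing over agents gives
$$P\Delta\Phi\le-A(t)m(t)+A(t)\langle A^{\mu(t)}\rangle_{\pi^*}+\eta N+c\,\big(1-G(t)\big)A(t)^2,\tag{10}$$
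where $c=\Gamma(2+\eta)^2e^{d_0}N/(4P)$. This constant stays bounded as $P/N\to\alpha$.

Since agents choose independently,
$$E_t\big[A(t)^2-A(t)m(t)\big]=E_t\big[(A(t)-m(t))^2\big]\le2N\big(1-G(t)\big).$$
Sum Eq. (10) over $t<L$. Use $\Phi\ge0$, the Cauchy–Schwarz inequality, and the strong law for bounded martingale differences. The error terms are uniform in $\pi^*$, so for each $L$ we may take the minimizer which defines $H_L$. Almost surely, as $L\to\infty$,
$$\sigma_L^2\le\sigma_L\sqrt{H_L}+\eta N+\frac1L\sum_{t<L}\big(1-G(t)\big)\big(cA(t)^2+2N\big)+o(1).\tag{11}$$

Now apply Theorem 1 with a small $\epsilon'$. As $|A(t)|\le N$, rounds of density zero do not contribute. Hence
$$(1-c\epsilon')\,\sigma_L^2\le\sigma_L\sqrt{H_L}+(\eta+2\epsilon')N+o(1).$$
For nonnegative numbers, $x^2\le ux+u'$ implies $x\le u+\sqrt{u'}$. This gives Eq. (4) when $\epsilon'$ is small enough.

If $\alpha<\alpha_c(S)$, the appendix shows that typical tables admit a mixed profile with $\langle A^\mu\rangle_\pi=0$ for every $\mu$. Then $H_L=0$ whichever states occur, and Eq. (5) follows. ∎

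### 6.2 Exogenous information: proof of Proposition 3

This is a first moment bound. For a fixed profile $\mathbf s$, the variables $A^\mu(\mathbf s)$ are independent. By the central limit theorem, $E\exp(-uA^\mu(\mathbf s)^2/N)\to(1+2u)^{-1/2}$ for $u>0$. Markov's inequality with $1+2u=1/v$ gives
$${\rm Prob}\Big\{\sum_\mu A^\mu(\mathbf s)^2\le vNP\Big\}\le\exp\Big[-\frac P2(v-1-\ln v)+o(P)\Big].$$
For $v<v_*$ this is $o(S^{-N})$. For typical tables, every profile therefore has $P^{-1}\sum_\mu A^\mu(\mathbf s)^2>vN$.

With random histories, the left side of this inequality is the mean of $A(t)^2$ given the earlier rounds and $\mathbf s(t)=\mathbf s$. The strong law completes the proof. ∎

Eq. (11) also holds with random histories. So when $\alpha<\alpha_c$ and $\eta<v_*$, the conclusion of Theorem 1 is false for random histories if $\epsilon$ is small. It is the feedback through the history which stops agents from randomizing.

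### 6.3 Concentration on few histories

Let $\alpha<\alpha_c(S)$ and $0<\eta<1$, and put $\theta=\eta^{1/4}$. Define
$$Q(\mathbf s)=\{\mu:|A^\mu(\mathbf s)|\le\theta\sqrt N\},\qquad q=\frac{1+\alpha^{-1}\ln S}{\ln(1/\theta)}.$$
For a fixed profile and large $N$, the states belong to $Q(\mathbf s)$ independently, each with probability at most $\theta$. The probability that some profile has $|Q(\mathbf s)|\ge qP$ is thus at most $S^N2^P\theta^{qP}$, which tends to zero.

On the other hand, Eq. (5) with $\epsilon=\eta$ shows that the rounds with $\mu(t)\notin Q(\mathbf s(t))$ have upper density at most $2\sqrt\eta$. In all other rounds the history lies in a set which is determined by the current profile and contains a fraction $O(1/\ln(1/\eta))$ of the states.

## 7 The El Farol problem

### 7.1 Arbitrary predictors

In Arthur's model agents draw their predictors from a common finite pool. Lemmas 4 and 5 then suffice, and nothing needs to be known about how the predictors work.

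Let the pool contain $K$ rules. Before each round, each rule recommends going ($+1$) or staying ($-1$). The recommendation may depend in any way on the whole past and on outside signals. Each agent holds $S$ rules of the pool, with recommendations $a_{s,i}(t)$. Here $N$ need not be odd. For a comfort level $A_0$, put
$$A(t)=\sum_ia_{s_i(t),i}(t)-A_0,\qquad A_\pi(t)=\sum_{i,s}\pi_{s,i}\,a_{s,i}(t)-A_0 .$$
Thus $A_\pi$ is the excess attendance that a planner would obtain if agents could be divided among their rules in the fixed proportions $\pi$.

As in ref. [15], rules are scored by payoff rather than by the accuracy of a numerical forecast. Agents follow Eq. (1) with
$$U_{s,i}(t+1)=U_{s,i}(t)-a_{s,i}(t)\,g(A(t))+\eta\,\delta_{s,s_i(t)}.$$
We take either $g(x)={\rm sign}\,x$ and $p=1$, or $g(x)=x$ and $p=2$. Write $\|A\|_L=(L^{-1}\sum_{t<L}|A(t)|^p)^{1/p}$.

**Theorem 8.** *Let $\kappa=(K+1)^S$. For all $N$, all $\Gamma,\eta\in(0,\infty)$, every assignment of rules and every initial condition, almost surely*
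$$\limsup_{L\to\infty}\Big(\|A\|_L-\min_\pi\|A_\pi\|_L\Big)\le(\eta N)^{1/p}+2\kappa.\tag{12}$$
*For $S=2$, sign payoffs and zero initial scores, one has for every $L\ge1$*
$$E\Big[\|A\|_L-\min_\pi\|A_\pi\|_L\Big]\le\eta N+2\cosh\Big(\Gamma+\frac{\Gamma\eta}2\Big)\Big[K^2+\frac{2N^2}{L\,(1-{\rm sech}\,\Gamma\eta)}\Big].\tag{13}$$

*Proof.* Let $k(t)$ be the number of agents whose played strategy does not have the highest score after round $t$. Consider
$$\Psi=\sum_i\Big(\max_sU_{s,i}-\vec\pi_i\cdot\vec U_i\Big)\ge0,$$
where $\pi$ is a fixed mixed profile.

The increment of $\max_sU_{s,i}$ is at most the increment of any strategy which has the highest score after the round. For all but $k(t)$ agents we can take the played strategy. Hence
$$\Delta\Psi\le-g(A(t))\,\big[A(t)-A_\pi(t)\big]+2k(t)\,|g(A(t))|+\eta N.\tag{14}$$

In a face, give agent $i$ the list whose $s$-th entry is her $s$-th rule if $s\in\mathcal B_i$, and is blank otherwise. There are at most $\kappa$ such lists. A face of size greater than $\kappa$ therefore contains a pair as in Lemma 5, and it is repelling. By Lemma 4, at most $\kappa$ agents are $r_0$-undecided, outside a set of rounds of density zero.

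Take $r_0>B$. An agent who is not $r_0$-undecided contributes to $k(t)$ only if she fails to play her leading strategy. This has conditional probability at most $Se^{-\Gamma r_0}$. The rounds with $k(t)>\kappa$ thus have upper density at most $NSe^{-\Gamma r_0}$. Letting $r_0\to\infty$ shows that their density is zero.

Now average Eq. (14) over $t<L$. For sign payoffs this gives Eq. (12) directly. For linear payoffs it gives
$$\|A\|_L^2\le\|A\|_L\big(\|A_\pi\|_L+2\kappa\big)+\eta N+o(1),$$
uniformly in $\pi$, and Eq. (12) follows again.

For Eq. (13), put $y_i=\Gamma(U_{1,i}-U_{2,i})/2$, $z_i={\rm sech}\,y_i$ and $\gamma=\Gamma\eta$. In one round $y_i$ changes by at most $\beta=\Gamma+\gamma/2$. Considering separately the cases $|y_i|\le\beta$ and $|y_i|>\beta$, we find
$$E_tk(t)\le\cosh\beta\,\sum_iz_i .$$

Let $i\ne j$ hold the same ordered pair of rules, and put $D=y_i-y_j$. Then $D$ moves by $\pm\gamma$ with probabilities $\frac14z_iz_je^{\pm D}$, and otherwise stays fixed. We have
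$$e^D{\rm sech}(D+\gamma)+e^{-D}{\rm sech}(D-\gamma)=e^{-\gamma}\big[2+\tanh(\gamma+D)+\tanh(\gamma-D)\big]\le2\,{\rm sech}\,\gamma,$$
since the middle expression is largest at $D=0$. Therefore
$$E_t\,\Delta({\rm sech}\,D)\le-\tfrac12(1-{\rm sech}\,\gamma)\,z_iz_j,\qquad\text{so}\qquad E\sum_{t\ge0}z_iz_j\le\frac2{1-{\rm sech}\,\gamma}.$$

Agents fall into at most $K^2$ classes according to their pair of rules. Since $0\le z_i\le1$, within each class $\sum_iz_i\le1+\sum_{i\ne j}z_iz_j$. It follows that
$$E\sum_{t<L}k(t)\le\cosh\beta\,\Big[K^2L+\frac{2N^2}{1-{\rm sech}\,\gamma}\Big].$$
Summing Eq. (14), with $\Psi(0)=0$, gives Eq. (13). ∎

### 7.2 The minority game with fixed memory

**Corollary 9.** *Consider the game of section 2 with real histories, with $M$, $S$ and $\Gamma$ fixed and with zero initial scores. There are constants $c,C>0$, independent of $N$, such that for typical tables, almost surely,*
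$$\liminf_L\sigma_L^2\ge cN^2\quad\text{if }\eta=0,\qquad\qquad\limsup_L\sigma_L^2\le C\quad\text{if }0<\eta\le1/N.$$

*Proof.* For the upper bound, apply Theorem 8 with $K=2^P$, $A_0=0$ and learning rate $\Gamma/P$. By the appendix, $A_\pi\equiv0$ for some $\pi$.

For $\eta=0$, let $x^\mu(t)$ be the sum of $A(t')$ over the rounds $t'<t$ with $\mu(t')=\mu$. Then $U_{s,i}=-a_{s,i}\cdot x/P$. Let $\psi(x)$ be the average of $(P/\Gamma)\ln\sum_se^{-\Gamma a_s\cdot x/P}$ over a uniform table. The empirical law of the tables tends to the uniform one, so
$$E_tA(t)=-N\,\partial_{\mu(t)}\psi(x)+o(N),$$
uniformly in $x$.

In computing $\psi$, average first over the entries of the table at $\mu$. The result is convex and even in $x^\mu$, so its derivative never has sign opposite to $x^\mu$. With positive probability the $S$ strategies agree at all other states. In that case the derivative is a strictly increasing function of $x^\mu$ alone. Hence $|\partial_\mu\psi|$ is bounded below by a positive constant wherever $|x^\mu|\ge1$.

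The integer $x^\mu$ changes parity at each visit to $\mu$. So $|x^{\mu(t)}|\ge1$ in at least $(L-P)/2$ of the first $L$ rounds. In those rounds $E_tA(t)^2\ge(E_tA(t))^2$ is at least a constant times $N^2$. The strong law gives the lower bound. ∎

## 8 Discussion

Ref. [4] showed that neglecting market impact is not an innocent approximation. Once agents do account for their impact, replacing the real history by a random one is not innocent either. In the long run the two games differ in three ways.

1. With random histories, in the symmetric phase and for small $\eta$, a finite fraction of agents keeps randomizing during a set of rounds of positive upper density. With real histories this does not happen for any $\eta>0$.
2. With random histories, the indivisibility of agents costs a volatility of at least $(v_*-o(1))N$. With real histories this cost disappears, because agents need to balance the market only in the states which they cause to occur.
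3. The replica symmetric estimate of ref. [4], offered there as an approximation, has $\sigma^2/N$ dropping to zero at $\eta=0^+$ for small $\alpha$. Proposition 3 rules this out for random histories, for which it was derived. Theorem 2 shows that it is exact for real histories, in the whole symmetric phase.

Several questions remain open.

The first is the time scale. Eq. (13) gives a time polynomial in $N$ and $1/\eta$ in the El Farol setting, but we have no such bound for Theorems 1 and 2. We expect that for small $\eta$ the mixed states of the replica theory survive as very long transients. We have not proved this.

Second, Theorem 1 does not say that each agent keeps one strategy forever, nor that the history becomes periodic almost surely. It neither confirms nor refutes the typical period $\sqrt P$ reported in ref. [4].

Third, we do not know whether $\sigma^2/N$ vanishes at fixed $\eta$, or for $\alpha>\alpha_c$. In the asymmetric phase, Eq. (4) bounds it in terms of the states which the agents end up selecting.

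## Appendix: The symmetric phase

We show that, if $\limsup P/N<\alpha_c(S)$, then for typical tables some mixed profile has $\langle A^\mu\rangle_\pi=0$ for all $\mu$.

We use the following case of Theorem I of Oymak and Tropp [16]. Let $\Omega$ be the intersection of the unit sphere of $\mathbb R^D$ with a closed convex cone. Its statistical dimension is
$${\rm sdim}(\Omega)=E\Big[\big(\max_{u\in\Omega}z\cdot u\big)_+^2\Big],$$
where $z$ is a standard Gaussian vector. Fix $\rho,\theta\in(0,1)$. Suppose that ${\rm sdim}(\Omega)\ge\rho D$ and $d\le(1-\theta)\,{\rm sdim}(\Omega)$. Then the kernel of a $d\times D$ matrix of independent fair signs meets $\Omega$, with probability tending to one as $D\to\infty$.

Take $D=NS$, $d=P$, the matrix $(a^\mu_{s,i})$, and the cone generated by the mixed profiles. Write $z=(\vec z_1,\dots,\vec z_N)$. For any map $\vec\pi(\cdot)$ as in Eq. (3),
$$\max_{u\in\Omega}z\cdot u\ \ge\ \frac{\sum_i\vec z_i\cdot\vec\pi(\vec z_i)}{\big(\sum_i|\vec\pi(\vec z_i)|^2\big)^{1/2}} .$$
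Replacing $\vec\pi(\vec z)$ by $\vec\pi(-\vec z)$ if necessary, we may assume $E[\vec z\cdot\vec\pi]\ge0$. The law of large numbers and Fatou's lemma give $\liminf{\rm sdim}(\Omega)/N\ge\alpha_c(S)$. The kernel therefore contains a mixed profile, as claimed.

For an explicit bound, group the strategies into $\lfloor S/2\rfloor$ pairs. Give equal weights to the strategies which have the larger $z_s$ in their pair. The mean of the larger of two standard Gaussians is $0.564\ldots$, so $\alpha_c(S)\ge0.3\lfloor S/2\rfloor$.

Our proofs use only the definition (3). To compare it with ref. [4], optimize first at fixed $E|\vec\pi|^2$. This leads to the maps which minimize $2y\,\vec z\cdot\vec\pi+|\vec\pi|^2$ over the simplex. In the notation of that paper the ratio in Eq. (3) becomes $\zeta(y)^2/G(y)$. It is stationary when $G=-y\zeta$, which is the equation for the critical point given there.
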